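\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]

\title{A fast discrete Hankel transform using interpolation on geometric grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that the discrete Hankel transform of order $0$, and the values of Schl\"{o}milch and Fourier--Bessel expansions at equally-spaced points, can be computed to within $\epsilon\|\underline{c}\|_1$ in $\mathcal{O}(N\log N\log(1/\epsilon))$ operations. Here $\underline{c}$ is the vector of $N$ coefficients, the Bessel functions have integer order, one evaluation of a Bessel function counts as one operation, and the roots of $J_0$ are given. This implies Townsend's $\mathcal{O}(N(\log N)^2/\log\!\log N)$ bound, including its dependence on $\epsilon$. One algorithm, made of Lagrange interpolation and the fast Fourier transform, performs all three tasks without precomputation. Its accuracy follows from the inequality $|J_\nu^{(j)}(z)|\leq 1$ for real $z$, and no asymptotic expansion is used. A rounding error bound is also proved under standard assumptions on the arithmetic.
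\end{abstract}

\section{Introduction}
Let $J_\nu$ be the Bessel function of the first kind of integer order $\nu$. Discretizing the Hankel transform $\int_0^1 f(r)J_\nu(r\omega)r\,dr$, or evaluating an expansion in Bessel functions, leads to the sums
\begin{equation}
 f_k = \sum_{n=1}^N c_n J_\nu(r_k\omega_n), \qquad 1\leq k\leq N,
\label{eq:sums}
\end{equation}
where $c_1,\ldots,c_N\in\mathbb{C}$. Write $j_{0,n}$ for the $n$th positive root of $J_0$. Townsend~\cite{Townsend} studied three instances of~\eqref{eq:sums}:
\begin{enumerate}
\item[(1)] Schl\"{o}milch expansions, where $r_k=k/N$ and $\omega_n=(n+\gamma)\pi$ for a fixed real number $\gamma$, such as $0$ or $\nu$;
\item[(2)] Fourier--Bessel expansions, where $r_k=k/N$ and $\omega_n=j_{0,n}$;
\item[(3)] the discrete Hankel transform of order $0$, where $\nu=0$, $r_k=j_{0,k}/j_{0,N+1}$, and $\omega_n=j_{0,n}$.
\end{enumerate}
His main result is that task $(q)$, for $q=1,2,3$, can be performed with an error of $\mathcal{O}(\epsilon\sum_n|c_n|)$ in
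\begin{equation}
 \mathcal{O}\big(N(\log N)^2\log(1/\epsilon)^q/\log\!\log N\big)
\label{eq:Townsend}
\end{equation}
operations, with no precomputation.

We prove that $\mathcal{O}(N\log N\log(1/\epsilon))$ operations are enough for each task, for any $0<\epsilon\leq 1/2$. The argument is as follows. If the $r_k$ and the $\omega_n$ are geometric progressions with a common ratio, then $(J_\nu(r_k\omega_n))$ is a Hankel matrix, which the fast Fourier transform (FFT) applies quickly. Other nodes can be moved onto such progressions by Lagrange interpolation. If the $r_k$ and the $\omega_n$ each vary by at most a factor of $2$, and $r_k\omega_n\leq Z$, then $\mathcal{O}(Z+\log(1/\epsilon))$ grid points suffice. We therefore cut the matrix into dyadic blocks. The values of $Z$ for these blocks form a geometric series with sum $\mathcal{O}(N)$.

Only the sizes of the nodes matter, so the three tasks have one proof, and large and small arguments of $J_\nu$ are treated alike. For fixed $\nu$ and $\epsilon$, a cost of $\mathcal{O}(N\log N)$ was already obtained by Beckman and O'Neil~\cite{BeckmanONeil}. What we offer is a more elementary proof, with an explicit dependence on $\epsilon$.

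As in~\cite{Townsend}, we count an arithmetic operation, or an evaluation of an elementary function or of $J_\nu$, as one operation, and we regard the roots $j_{0,n}$ as given. Our counts include the cost of forming every matrix that is used. Arithmetic is exact except in Section~\ref{sec:stability}. Column vectors are underlined, $\|\underline{c}\|_1=\sum_n|c_n|$, and $\log$ is the natural logarithm.

Section~\ref{sec:existing} reviews earlier work and identifies the ideas that we borrow. Section~\ref{sec:estimates} contains two elementary estimates, from which the algorithm is derived in Section~\ref{sec:scheme}. We apply it to the three tasks in Section~\ref{sec:tasks} and bound its rounding errors in Section~\ref{sec:stability}.

\section{Existing methods}\label{sec:existing}
We describe three groups of related methods. Other approaches, including fast multipole and butterfly schemes, are surveyed in~\cite{BeckmanONeil,Townsend}.

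\subsection{Evaluation using asymptotic expansions}
The proof of~\eqref{eq:Townsend} uses Hankel's asymptotic expansion and a bound on its remainder to reduce task (1) to discrete cosine and sine transforms on a staircase of blocks. Tasks (2) and (3) are then reduced to task (1) by means of the Neumann addition formula, Taylor series, and estimates of the distance from $j_{0,n}$ to $(n-1/4)\pi$.

Beckman and O'Neil~\cite[Thm.~4.1 and Cor.~4.2]{BeckmanONeil} allow arbitrary nodes. They subdivide the matrix adaptively, use Wimp's expansion where $r_k\omega_n$ is small, and use Hankel's expansion together with the type-III nonuniform FFT where it is large. The number of terms in each expansion depends on $\nu$ and $\epsilon$. Our proof needs neither expansion, no crossover point between two regimes, and no nonuniform FFT.

\subsection{Evaluation in logarithmic variables}
The observation that a logarithmic change of variables turns the Hankel transform into a convolution is the basis of the algorithms of Siegman~\cite{Siegman} and Talman~\cite{Talman}, and of FFTLog~\cite[App.~B]{Hamilton}. These take their input on a geometric grid. Liu and Zhang~\cite{LiuZhang} extended the approach to unevenly sampled data by using a low-order quadrature rule and nonuniform FFTs; see~\cite[Sec.~1]{BeckmanONeil} for its limitations. We use the same change of variables. A single geometric grid that resolves the whole of~\eqref{eq:sums} has on the order of $N\log N$ points, so its cost of $\mathcal{O}(N(\log N)^2)$ falls just short of~\eqref{eq:Townsend}.

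\subsection{Interpolation schemes}
Moving sources and targets to a uniform grid by local interpolation is a standard device in fast summation. See Brandt~\cite{Brandt}, and the precorrected-FFT method of Phillips and White~\cite{PhillipsWhite}, where the sum on the grid is computed by the FFT. A dyadic partition of both variables, with interpolation on each block, underlies Rokhlin's fast Laplace transform~\cite{Rokhlin}; see also Kunis and Melzer~\cite{KunisMelzer}. There the kernel does not oscillate and the blocks have low numerical rank. Our algorithm combines these known ideas. It has Rokhlin's partition, but each block is interpolated from a Hankel matrix instead of from a small dense matrix.

\section{Two elementary estimates}\label{sec:estimates}

\subsection{Derivatives of Bessel functions in a logarithmic variable}
For an integer $\nu$, Bessel's integral~\cite[(10.9.2)]{NIST} is
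\begin{equation}
 J_\nu(z)=\frac{1}{\pi}\int_0^\pi\cos(z\sin\theta-\nu\theta)\,d\theta.
\label{eq:Bessel}
\end{equation}
Differentiating under the integral sign shows that
\begin{equation}
 |J_\nu^{(j)}(z)|\leq 1, \qquad z\in\mathbb{R},\quad j\geq 0.
\label{eq:bounded}
\end{equation}

\begin{lemma}\label{lem:derivative}
Let $\nu$ and $m\geq 1$ be integers and $z>0$. Then
\[
 \left|\left(z\frac{d}{dz}\right)^{m}J_\nu(z)\right|\leq (z+m)^m.
\]
\end{lemma}
\begin{proof}
The operator $z\,d/dz$ maps $z^jJ_\nu^{(j)}$ to $jz^jJ_\nu^{(j)}+z^{j+1}J_\nu^{(j+1)}$. Hence, after any number of applications up to $m$, we have a sum $\sum_{j\leq m}a_jz^jJ_\nu^{(j)}(z)$ with constants $a_j\geq 0$, and each application multiplies $\sum_j a_jz^j$ by at most $m+z$. Initially $\sum_j a_jz^j=1$. The result follows from~\eqref{eq:bounded}.
\end{proof}

\subsection{Lagrange interpolation on the integers}
Let $m=2p+1\geq 3$ be an odd integer and set $\Lambda=3+\log m$. For real $\xi$, let $i_0$ be an integer nearest to $\xi$. We interpolate at the $m$ points $i_0-p,\ldots,i_0+p$. Let $w_i(\xi)$ be the value at $\xi$ of the Lagrange basis polynomial for the point $i$, and let $w_i(\xi)=0$ if $|i-i_0|>p$.

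\begin{lemma}\label{lem:interpolation}
The weights $w_i(\xi)$ with $|i-i_0|\leq p$ can be computed in $\mathcal{O}(m)$ operations, and $\sum_i|w_i(\xi)|\leq\Lambda$. If $\phi$ is smooth and real-valued, with $|\phi^{(m)}|\leq 1$ on $[i_0-p,i_0+p]$, then
\[
 \Big|\phi(\xi)-\sum_i w_i(\xi)\phi(i)\Big|\leq 2^{-m}.
\]
\end{lemma}
\begin{proof}
After a translation we have $i_0=0$ and $|\xi|\leq 1/2$. Lagrange's formula gives
\begin{equation}
 w_0=\prod_{j=1}^p\left(1-\frac{\xi^2}{j^2}\right), \qquad
 w_i=(-1)^iw_0\,\frac{\xi}{\xi-i}\prod_{j=1}^{|i|}\frac{p+1-j}{p+j}, \quad 1\leq|i|\leq p.
\label{eq:weights}
\end{equation}
Running products yield all of these in $\mathcal{O}(m)$ operations. They also show that $0\leq w_0\leq 1$ and $|w_i|\leq 1/(2|i|-1)$ for $i\neq 0$, so that
\[
 \sum_i|w_i|\leq 1+2\sum_{i=1}^p\frac{1}{2i-1}\leq 3+\log m.
\]
By the remainder formula for polynomial interpolation, the error is at most
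\[
 \frac{1}{m!}\prod_{j=-p}^p|\xi-j|=\frac{|\xi|\,w_0\,(p!)^2}{m!}\leq\frac{1}{2(2p+1)\binom{2p}{p}}\leq\frac{1}{2\cdot 4^p}=2^{-m},
\]
because $\binom{2p}{p}$ is the largest of $2p+1$ binomial coefficients whose sum is $4^p$.
\end{proof}

\section{A fast evaluation scheme for sums of Bessel functions}\label{sec:scheme}

\subsection{A matrix decomposition for one block}
We first consider a block in which the $r_k$ and the $\omega_n$ each vary by at most a factor of $2$. Its entries can be written as $J_\nu(Z2^{-x_k-y_n})$ with $x_k,y_n\in[0,1]$.

\begin{proposition}\label{prop:block}
Let $\nu$ be an integer, $Z>0$, $x_k,y_n\in[0,1]$, and $G=\lceil 2Z\rceil+m$. For integers $-p\leq i,j\leq G+p$, define
\[
 U_{ki}=w_i(Gx_k), \qquad H_{ij}=J_\nu\big(Z2^{-(i+j)/G}\big), \qquad V_{nj}=w_j(Gy_n).
\]
Then, for all $k$ and $n$,
\[
 \left|J_\nu(Z2^{-x_k-y_n})-(UHV^\intercal)_{kn}\right|\leq(1+\Lambda)2^{-m}.
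\]
\end{proposition}
\begin{proof}
Let $\phi(t)=J_\nu(z)$, where $z=Z2^{-t/G}$, so that $d/dt=-G^{-1}(\log 2)\,z\,d/dz$. For $t\geq -G$ we have $z\leq 2Z$, and Lemma~\ref{lem:derivative} gives
\[
 |\phi^{(m)}(t)|\leq\left(\frac{2Z+m}{G}\right)^m\leq 1.
\]
Put $\xi=Gx_k$ and $\eta=Gy_n$. Both lie in $[0,G]$, so their interpolation points lie in $[-p,G+p]$. The difference to be estimated is
\[
 \Big[\phi(\xi+\eta)-\sum_iw_i(\xi)\phi(i+\eta)\Big]+\sum_iw_i(\xi)\Big[\phi(i+\eta)-\sum_jw_j(\eta)\phi(i+j)\Big].
\]
Each bracket is an interpolation error that involves $\phi$ only at arguments $t\geq-2p\geq -G$. By Lemma~\ref{lem:interpolation}, each is at most $2^{-m}$ in magnitude, and $\sum_i|w_i(\xi)|\leq\Lambda$.
\end{proof}

The matrices $U$ and $V$ have at most $m$ nonzero entries in each row. The matrix $H$ has order $G+m\leq 2G$ and its entries depend only on $i+j$. A product $H\underline{v}$ is therefore part of the convolution of $\mathcal{O}(G)$ samples of $J_\nu$ with the reversal of $\underline{v}$. After padding with zeros to a power of two, it is computed by three FFTs of length $\mathcal{O}(G)$. For a block with $N_1$ rows and $N_2$ columns, forming $U$, $V$, and the samples, and applying $UHV^\intercal$ to a vector, thus takes
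\begin{equation}
 \mathcal{O}\big(m(N_1+N_2)+G\log G\big)
\label{eq:blockcost}
\end{equation}
operations.

\subsection{A dyadic partition}
It remains to add up the costs of the blocks.

\begin{theorem}\label{thm:main}
Let $\nu$ be an integer, $\Omega\geq N\geq 2$, and $0<\epsilon\leq 1/2$. Suppose that
\[
 1/\Omega\leq r_k\leq 1, \qquad 1\leq\omega_n\leq\Omega, \qquad 1\leq k,n\leq N.
\]
Then the sums~\eqref{eq:sums} can be computed, each with an error of at most $\epsilon\|\underline{c}\|_1$, in $\mathcal{O}(\Omega\log\Omega\log(1/\epsilon))$ operations. The implied constant is absolute.
\end{theorem}
\begin{proof}
Let $m\geq 3$ be the smallest odd integer with $(4+\log m)2^{-m}\leq\epsilon$, so that $m=\mathcal{O}(\log(1/\epsilon))$. If $m>\Omega$, use direct summation, which costs $\mathcal{O}(N^2)=\mathcal{O}(m\Omega)$. Assume now that $m\leq\Omega$.

Let $B=\lceil\log_2\Omega\rceil$ and write
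\[
 r_k=2^{-a-x_k}, \qquad \omega_n=2^{b-y_n},
\]
where $x_k,y_n\in[0,1)$ and $a=a(k)$ and $b=b(n)$ are integers between $0$ and $B$. Group the rows by the value of $a$ and the columns by the value of $b$. Replace block $(a,b)$ of the matrix $(J_\nu(r_k\omega_n))$ by the product $UHV^\intercal$ of Proposition~\ref{prop:block} with $Z=2^{b-a}$. This changes each entry by at most $(1+\Lambda)2^{-m}\leq\epsilon$, and hence each $f_k$ by at most $\epsilon\|\underline{c}\|_1$.

Every row and every column meets $B+1$ blocks, so the terms $m(N_1+N_2)$ in~\eqref{eq:blockcost} add up to $2mN(B+1)$. The grid sizes $G=\lceil 2^{b-a+1}\rceil+m$ add up to at most
\[
 2\sum_{a=0}^B2^{-a}\sum_{b=0}^B2^{b}+(m+1)(B+1)^2=\mathcal{O}\big(\Omega+m(\log\Omega)^2\big)=\mathcal{O}(m\Omega),
\]
and each has $\log G=\mathcal{O}(\log\Omega)$. The total cost is $\mathcal{O}(m\Omega\log\Omega)$.
\end{proof}

Table~\ref{tab:parameters} lists the algorithmic parameters. None of them depends on $\nu$.

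\begin{table}
\centering
\begin{tabular}{ccc}
\hline
\rule{0pt}{3ex}Parameter & Role & Formula\\[2pt]
\hline
\rule{0pt}{3ex}$m$ & Interpolation points & least odd $m\geq 3$ with $(4+\log m)2^{-m}\leq\epsilon$\\[2pt]
$B$ & Largest block index & $\lceil\log_2\Omega\rceil$\\[2pt]
$G$ & Grid size in block $(a,b)$ & $\lceil 2^{b-a+1}\rceil+m$\\[2pt]
\hline
\end{tabular}
\caption{The parameters in the proof of Theorem~\ref{thm:main}. The accuracies $\epsilon=10^{-3}$, $10^{-8}$, and $10^{-15}$ give $m=13$, $31$, and $53$, respectively.}
\label{tab:parameters}
\end{table}

\begin{remark}\label{rmk:small}
Theorem~\ref{thm:main} also holds for arbitrary $r_k\in[0,1]$ and $\omega_n\in[0,\Omega]$, although tasks (1)--(3) do not require this. The additional entries form two blocks: the rows with $r_k<1/\Omega$, and what remains of the columns with $\omega_n<1$. In them the argument of $J_\nu$ is $(\Omega r_k)(\omega_n/\Omega)$ or $r_k\omega_n$, a product of two numbers in $[0,1]$. Replace $J_\nu$ there by its Taylor polynomial of degree $m$ at $0$. By~\eqref{eq:bounded} the error is at most $1/(m+1)!\leq 2^{-m}\leq\epsilon$. Each block becomes an explicit sum of $m+1$ matrices of rank at most $1$, and is applied in $\mathcal{O}(mN)$ operations.
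\end{remark}

\section{Schl\"{o}milch expansions, Fourier--Bessel expansions, and the discrete Hankel transform}\label{sec:tasks}
We only have to check the ranges of the nodes.

\begin{corollary}\label{cor:tasks}
Let $N\geq 2$ and $0<\epsilon\leq 1/2$. Each of the tasks (1), (2), and (3) can be performed, with an error of at most $\epsilon\|\underline{c}\|_1$ in every $f_k$, in $\mathcal{O}(N\log N\log(1/\epsilon))$ operations. In tasks (1) and (2), $\nu$ may be any integer. The implied constant depends only on $\gamma$ in task (1) and is absolute in the other two.
\end{corollary}
\begin{proof}
For task (1), at most $|\gamma|+1$ columns have $\omega_n<1$. Sum these directly, and apply Theorem~\ref{thm:main} with $\Omega=10(N+|\gamma|)$ to the rest.

For tasks (2) and (3), note that $J_0>0$ on $[0,1]$ by~\eqref{eq:Bessel}. Also, $y=\sqrt{z}J_0(z)$ satisfies $y''+(1+1/(4z^2))y=0$, so by Sturm's comparison theorem it has a root between any two consecutive positive roots of $\sin z$. Hence,
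\[
 1<j_{0,1}<\cdots<j_{0,N+1}<(N+2)\pi\leq 10N,
\]
and Theorem~\ref{thm:main} applies with $\Omega=10N$.
\end{proof}

Corollary~\ref{cor:tasks} implies~\eqref{eq:Townsend} for $q=1$, $2$, and $3$.

\section{Numerical stability}\label{sec:stability}
In~\cite{Townsend}, stability is supported by experiments and by the fact that the asymptotic expansion is avoided where its terms are large. Here no large terms occur, because $|H_{ij}|\leq 1$ and the rows of $U$ and $V$ have $1$-norm at most $\Lambda$. This also leads to a rounding error bound, which is not needed for the results above.

We use binary floating-point arithmetic with unit roundoff $u$ and no underflow or overflow. We assume that $\log_2$ and $2^t$ are evaluated with relative error $\mathcal{O}(u)$, and $J_\nu$ and the roots of unity with absolute error $\mathcal{O}(u)$, at floating-point arguments. A radix-$2$ FFT of length $L$, or its inverse, then has relative error $\mathcal{O}(u\log L)$ in the $2$-norm, provided that $u\log L$ is small~\cite[Thm.~24.2]{Higham}.

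\begin{proposition}\label{prop:rounding}
Assume the above and the hypotheses of Theorem~\ref{thm:main}. Let the data be floating-point numbers, and let $\Omega u$ be smaller than a suitable absolute constant. Then the algorithm in the proof of Theorem~\ref{thm:main} computes each $f_k$ with an error of at most $(\epsilon+\mathcal{O}(\Lambda^2\Omega u))\|\underline{c}\|_1$.
\end{proposition}
\begin{proof}
By~\eqref{eq:bounded}, a relative perturbation of size $\mathcal{O}(u)$ in an argument of size $\mathcal{O}(\Omega)$ changes $J_\nu$ by $\mathcal{O}(\Omega u)$. Direct summation therefore has error $\mathcal{O}(\Omega u\|\underline{c}\|_1)$, and we may assume that $m\leq\Omega$. Fix a block, and let $\underline{c}_b$ be the corresponding part of $\underline{c}$.

Compute $x_k=-\log_2(2^ar_k)$ and $y_n=-\log_2(2^{-b}\omega_n)$, clipping the results to $[0,1]$. The computed $Gx_k$ and $Gy_n$ are exact for values of $x_k,y_n\in[0,1]$ that are perturbed by $\mathcal{O}(u)$. This changes the entries of the block by $\mathcal{O}(\Omega u)$, and Proposition~\ref{prop:block} applies to the perturbed values. Subtracting the nearest integer is exact, so~\eqref{eq:weights} gives the entries of $U$ and $V$ with relative error $\mathcal{O}(mu)$. The entries of $H$ have absolute error $\mathcal{O}(\Omega u)$. The vector $\underline{v}=V^\intercal\underline{c}_b$ satisfies $\|\underline{v}\|_1\leq\Lambda\|\underline{c}_b\|_1$ and is computed with an error of $\mathcal{O}(\Lambda\Omega u\|\underline{c}_b\|_1)$ in the $1$-norm.

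Now consider the convolution of the computed samples $\underline{h}$, whose entries are $\mathcal{O}(1)$, with the computed and reversed $\underline{v}$. Let $F$ be the Fourier matrix of order $L=\mathcal{O}(\Omega)$ with entries of modulus $1$, and let $\delta=u\log L$, so that $\delta\sqrt{L}=\mathcal{O}(\Omega u)$. By the Cauchy--Schwarz inequality, the entrywise product of $F\underline{h}$ and $F\underline{v}$ is computed with a $1$-norm error of
\[
 \mathcal{O}\big(\delta\|F\underline{h}\|_2\|F\underline{v}\|_2\big)=\mathcal{O}\big(\delta L^{3/2}\|\underline{v}\|_1\big).
\]
The entries of $F^{-1}$ have modulus $1/L$, so this changes each entry of the convolution by $\mathcal{O}(\delta\sqrt{L}\|\underline{v}\|_1)$. The perturbed convolution has entries of size $\mathcal{O}(\|\underline{v}\|_1)$, and hence $2$-norm $\mathcal{O}(\sqrt{L}\|\underline{v}\|_1)$. Rounding in the inverse FFT thus adds another $\mathcal{O}(\delta\sqrt{L}\|\underline{v}\|_1)$.

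Altogether, the entries of $HV^\intercal\underline{c}_b$ have size at most $\Lambda\|\underline{c}_b\|_1$ and error $\mathcal{O}(\Lambda\Omega u\|\underline{c}_b\|_1)$. Multiplication by $U$ gives entries of size at most $\Lambda^2\|\underline{c}_b\|_1$ with error $\mathcal{O}(\Lambda^2\Omega u\|\underline{c}_b\|_1)$. Each $f_k$ is a sum of $B+1=\mathcal{O}(\Omega)$ such entries, and $\sum_b\|\underline{c}_b\|_1=\|\underline{c}\|_1$.
\end{proof}

For tasks (1)--(3) we have $\Omega=\mathcal{O}(N)$, and rounding the nodes to floating-point numbers contributes a further $\mathcal{O}(Nu\|\underline{c}\|_1)$. The bound therefore matches the usual worst-case estimate $\mathcal{O}(Nu\|\underline{c}\|_1)$ for direct summation, up to the factor $\Lambda^2$. This factor does not depend on $N$, and $\Lambda<7$ when $\epsilon=10^{-15}$.

\section*{Conclusion}
On each dyadic block, a matrix with entries $J_\nu(r_k\omega_n)$ is a Hankel matrix up to local interpolation in its rows and columns. This fact and a geometric series give one $\mathcal{O}(N\log N\log(1/\epsilon))$ algorithm for Schl\"{o}milch expansions, Fourier--Bessel expansions, and the discrete Hankel transform, when Bessel evaluations have unit cost. The parameters were chosen to keep the proof short. We have not carried out numerical experiments, and we make no claim about execution times relative to the codes of~\cite{BeckmanONeil,Townsend}.

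\end{document}
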